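\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Zero-Suppressed Branching Programs and {\sf L/poly}:\\ A Nearly Optimal Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zero-suppressed branching programs are zero-suppressed binary decision diagrams (ZDDs) in which variables may be tested repeatedly and in any order. Morizumi showed that the class which they compute in polynomial size lies between {\sf L/poly} and nonuniform {\sf NC$^2$}, and asked whether it equals {\sf L/poly}. We prove that it does. A zero-suppressed program of $n$ variables and size $s$ has an equivalent deterministic program of size $O(ns)$. This bound is nearly optimal: for $n \le s \le 2^{\sqrt n}$, some (nonexplicit) function requires size $\Omega(ns/\log^2 s)$. If only $r \ge 2$ variables can be skipped by accepting computations, then size $O(rs)$ suffices, and the width grows by at most one. For conversions from a constant width $w\ge 3$ to any larger constant width, and $s \ge 150\,r\log r$, an explicit function shows that $O(rs)$ is optimal up to a constant factor. We also show that the known polynomial equivalence of the two read-once models fails for syntactic read-twice programs.
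\end{abstract}

\section{Introduction}

Minato~\cite{Mina93} introduced zero-suppressed binary decision diagrams (ZDDs) as a variant of binary decision diagrams (BDDs) suited to sparse families of sets. A ZDD accepts an input when the computation path ends at a 1-sink and has tested every variable of value 1. For a fixed variable order, its relation to BDDs is well understood. The sizes differ by at most a factor linear in the number of variables~\cite{SW98}, and the largest ratio was studied by Bollig and Wegener~\cite{BW99}. This paper concerns diagrams without a variable order, that is, branching programs.

Nonuniform families of polynomial-size deterministic branching programs compute exactly {\sf L/poly}~\cite{Cob66}. Morizumi~\cite{Mor16} (see also~\cite{Mor14}) studied the corresponding class for zero-suppressed branching programs, and proved that it contains {\sf L/poly} and is contained in nonuniform {\sf NC$^2$}. The same paper shows that zero-suppression does not change the polynomial-size class for programs of constant width at least 5, or for read-once programs. Whether the general class equals {\sf L/poly} was left as the main open problem, and we know of no earlier solution. The obstacle pointed out in~\cite{Mor16} is that the set of tested variables does not fit in logarithmic space.

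We settle this problem and determine the cost of removing zero-suppression up to logarithmic factors. There are four results.

First, the class equals {\sf L/poly} (Theorem~\ref{thm:main}). The proof is short, and uses the standard device of recomputing information instead of storing it. A program of $n$ variables and size $s$, in which $r \le n$ variables can be skipped by accepting computations, becomes a deterministic program of size $O((r+1)s)$. The width grows by at most one.

Second, this conversion is optimal for constant width (Theorem~\ref{thm:width}). For $r\ge2$ and $s \ge 150\,r\log r$, we give an explicit zero-suppressed program of width 3 for which every equivalent deterministic program of width $W$ has size $\Omega(rs/\log(W+2))$. With no restriction on the width, the bound is $\Omega(rs/\log s)$. In particular, a function of linear zero-suppressed size can require deterministic size $\Omega(n^2/\log^2 n)$.

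Third, the factor $n$ is nearly necessary at every polynomial size $s\ge n$ (Theorem~\ref{thm:general}). For $n \le s \le 2^{\sqrt n}$, there is a nonexplicit function of zero-suppressed size at most $s$ and deterministic size $\Omega(ns/\log^2 s)$. Hence, for each constant $c\ge1$, size $O(n^c)$ is converted to size $O(n^{c+1})$, and the exponent $c+1$ cannot be lowered.

Fourth, the read-once case is exceptional (Section~\ref{subsec:read}). A read-once zero-suppressed program has an equivalent unrestricted deterministic program of size $O((n+s)\log^2 n)$, whereas our third result holds for read-twice programs when $s\ge n^2$. Moreover, for every constant $k\ge2$, zero-suppression strictly enlarges the class of polynomial-size syntactic read-$k$ programs. The function in this last separation comes from Razgon~\cite{Raz15}, and read-$k$ lower bounds for monotone CNFs are due to Lachish and Razgon~\cite{LR16}. Our contribution there is the connection to zero-suppression.

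The second and third results use the subfunction method of Ne\v{c}iporuk~\cite{Nec66}; see~\cite{BGMS16} for a modern account. In both constructions, many blocks of variables share one part of the zero-suppressed program, while a deterministic program has to pay for each block separately.

\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$. Logarithms have base 2.

Our models are those of~\cite{Mor16}. A \emph{program} on a given set of $n$ variables is a directed acyclic graph with a start node. Each \emph{inner node} is labeled by a variable and has an outgoing 0-edge and an outgoing 1-edge. Each \emph{sink} is labeled by 0 or 1. The \emph{computation path} of an input begins at the start node and always follows the edge given by the value of the current variable. A path \emph{contains} a variable if one of its nodes has that label.

A \emph{deterministic branching program} is a program which outputs the label of the sink that is reached. A \emph{zero-suppressed branching program} is a program which outputs 1 exactly when the computation path ends at a 1-sink and contains all variables of value 1. We call a variable \emph{skippable} if some computation path ending at a 1-sink does not contain it.

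The \emph{size} is the number of nodes. A program has \emph{width $w$} if its nodes can be divided into levels of at most $w$ nodes so that each edge leads to the next level. There may be several sinks, on any levels. A program is \emph{read-$k$} if no path of the graph has more than $k$ nodes labeled by the same variable. Thus this restriction is always the syntactic one.

A \emph{chain} for a list of variables is a sequence of nodes labeled by these variables, in which both edges of each node lead to the next node. Both edges of the last node lead to a specified destination, and an empty chain is the destination itself.

A \emph{subfunction} of a Boolean function $f$ on a set $Y$ of variables is obtained by fixing all variables outside $Y$. We denote the number of distinct subfunctions on $Y$ by $N_Y(f)$.

\section{Simulation of Zero-Suppressed Branching Programs}

We begin with the conversion. It runs the given program once for each skippable variable of value 1, and looks only for that variable.

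\begin{lemma}\label{lem:sim}
Let $G$ be a zero-suppressed branching program of size $s$ with at most $r$ skippable variables.
\begin{enumerate}
\item[(i)] There is an equivalent deterministic branching program of size at most $(r+1)(s+1)$.
\item[(ii)] If $G$ has width $w$, there is an equivalent deterministic branching program of width $w+1$ and size at most $(3r+1)s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each skippable variable $x_i$ we build a module, which either rejects or passes control to its \emph{exit}. The module starts with a node labeled by $x_i$. Its 0-edge leads to the exit, and its 1-edge leads to the start of a copy of $G$. In this copy, all sinks are relabeled by 0, and both edges of every node labeled by $x_i$ are redirected to the exit. The copy follows the computation path of $G$ until it meets $x_i$ or a sink. Hence the exit is reached if and only if $x_i=0$ or the computation path of $G$ contains $x_i$.

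Connect the modules in series, and follow them by an unchanged copy of $G$. This deterministic program accepts if and only if the computation path of $G$ ends at a 1-sink and contains all skippable variables of value 1. A computation path ending at a 1-sink contains all variables which are not skippable, so the program is equivalent to $G$. Its size is at most $r(s+1)+s$.

(ii) Delete unreachable nodes, and let the levels of $G$ be $1,\ldots,L$, where $L\le s$. Place the first node of the module for $x_i$ on level 0. Add a chain $b_1,\ldots,b_L$ of nodes labeled by $x_i$, with $b_\ell$ on level $\ell$, which leads to the exit on level $L+1$. Every other edge from a level $\ell$ to the exit has $\ell<L$, and we redirect it to $b_{\ell+1}$. The module behaves as before, and has width $w+1$ and size at most $2s+1$. The total size is at most $r(2s+1)+s\le(3r+1)s$.
\end{proof}

\begin{theorem}\label{thm:main}
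A decision problem has a nonuniform family of polynomial-size zero-suppressed branching programs if and only if it belongs to {\sf L/poly}.
\end{theorem}

\begin{proof}
The problems in {\sf L/poly} are those with polynomial-size deterministic branching programs~\cite{Cob66}. Lemma~\ref{lem:sim} with $r=n$ therefore gives the ``only if'' direction. The other direction is due to Morizumi~\cite{Mor16}: merge the 1-sinks of a deterministic program, and insert a chain for all variables in front of the merged sink.
\end{proof}

\section{Gaps between the Two Models}

We now ask how much of the cost in Lemma~\ref{lem:sim} is necessary. We treat constant width, general programs and bounded repetition in this order.

\subsection{Constant-width programs}

We prepare three lemmas. Part (i) of the first is Ne\v{c}iporuk's argument~\cite{Nec66}. Part (ii) is a variant which takes the width into account.

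\begin{lemma}\label{lem:count}
Suppose that a deterministic branching program $H$ computes $f$ and has $h$ nodes labeled by variables in $Y$.
\begin{enumerate}
\item[(i)] Each subfunction of $f$ on $Y$ has a deterministic branching program with at most $h$ inner nodes, and $N_Y(f)\le(h+2)^{2h+1}$.
\item[(ii)] If $H$ has width $W$, then $N_Y(f)\le(W+2)^{3h+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call these $h$ nodes \emph{$Y$-nodes}, and fix the variables outside $Y$. For a node $v$, let $\nu(v)$ be the first $Y$-node or sink reached from $v$ under the fixed values. This may be $v$ itself. Let $V$ consist of the start node and the heads of the edges leaving $Y$-nodes. The set $V$ does not depend on the fixed values, and $|V|\le 2h+1$.

(i) Replace each $v\in V$ by $\nu(v)$, and merge sinks with equal labels. We obtain a program for the subfunction whose inner nodes are the $Y$-nodes. It is determined by one of $h+2$ choices for each $v\in V$.

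(ii) For a $Y$-node $u$, let $I(u)$ be the set of levels which have a node $v$ with $\nu(v)=u$. All nodes on the way from such a $v$ to $u$ are also mapped to $u$. Hence $I(u)$ is an interval ending at the level of $u$. Each level has at most $W$ nodes, so it belongs to at most $W$ of these intervals. By greedy coloring in the order of the left ends, we can color the $Y$-nodes with $W$ colors so that nodes with intersecting intervals have different colors.

Record the color of every $Y$-node. For each $v\in V$, record the color of $\nu(v)$, or its label if it is a sink. There are at most $W^h(W+2)^{2h+1}$ possible records.

Suppose that $\nu(v)=u$ is a $Y$-node. If another $Y$-node $u'$ lies on a level between those of $v$ and $u$, inclusive, then this level belongs to $I(u)\cap I(u')$, and $u'$ has a different color from $u$. Thus $u$ is the unique earliest $Y$-node of the recorded color on or after the level of $v$. The record therefore determines the program in (i), and hence the subfunction.
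\end{proof}

For $r\ge2$ and $m\ge1$, we use the $r+2rm$ variables $x_a$, $t_{a,c}$ and $y_{j,c}$, where $a,j\in[r]$ and $c\in[m]$. Define
\[
F_{r,m}=\bigwedge_{a=1}^{r}\Bigl(\neg x_a\vee\bigvee_{c=1}^{m}\bigl(t_{a,c}\wedge y_{1,c}\wedge\cdots\wedge y_{r,c}\bigr)\Bigr).
\]
This function checks a set cover. Column $c$ of the matrix $(t_{a,c})$ is chosen when $y_{1,c}=\cdots=y_{r,c}=1$, and the chosen columns must cover all rows $a$ with $x_a=1$.

\begin{lemma}\label{lem:cover}
$F_{r,m}$ has a zero-suppressed branching program of width 3 and size at most $7rm$ with at most $r$ skippable variables.
\end{lemma}

\begin{proof}
The program consists of $m$ parts in series, followed by a 1-sink. Part $c$ has $3r$ levels.

For $j\in[r]$, level $j$ has an \emph{active} node and an \emph{idle} node, both labeled by $y_{j,c}$, except that level 1 has only the active node. The 1-edge of the active node leads to the active node of the next level. All other edges lead to the idle node of the next level.

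After these levels come two levels for each $a=1,\ldots,r$. The first has an active node and an idle node, both labeled by $t_{a,c}$. The second has a node $\alpha$ labeled by $x_a$ and nodes $\beta,\gamma$ labeled by $t_{a,c}$. The active node has its 1-edge to $\alpha$ and its 0-edge to $\beta$. Both edges of the idle node lead to $\gamma$. If $a<r$, the edges of $\alpha$ and $\beta$ lead to the next active node, and those of $\gamma$ lead to the next idle node. If $a=r$, they all lead to the start of the next part, or to the sink when $c=m$.

The size is $m(7r-1)+1\le 7rm$. Every computation path ends at the 1-sink and contains all $y_{j,c}$ and all $t_{a,c}$. It contains $x_a$ if and only if $t_{a,c}=y_{1,c}=\cdots=y_{r,c}=1$ for some $c$. Thus the program computes $F_{r,m}$, and only the $x_a$ can be skippable.
\end{proof}

\begin{lemma}\label{lem:coverlb}
Let $r\ge2$ and $m\ge20\log r$. Every deterministic branching program for $F_{r,m}$ has size at least $r^2m/(6\log(rm+2))$. If its width is $W$, its size is at least $r^2m/(8\log(W+2))$.
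\end{lemma}

\begin{proof}
Fix $j\in[r]$ and let $Y_j=\{y_{j,1},\ldots,y_{j,m}\}$. Set all $x_a$, and all $y_{j',c}$ with $j'\ne j$, to 1. Given a family $\{C_1,\ldots,C_r\}$ of $r$ distinct subsets of $[m]$ of size $\lfloor m/2\rfloor$, set $t_{a,c}=1$ exactly when $c\in C_a$. The resulting subfunction is $\bigwedge_a\bigvee_{c\in C_a}y_{j,c}$.

If the zeros of an input form a set $C$ of size $\lfloor m/2\rfloor$, this subfunction is 0 if and only if $C$ belongs to the family. Hence different families give different subfunctions. Put $K=\binom{m}{\lfloor m/2\rfloor}\ge 2^m/(m+1)$. Since $m\ge20$, we have $m+1\le2^{m/4}$. Also $r\le2^{m/20}$. Therefore
\[
N_{Y_j}(F_{r,m})\ge\binom Kr\ge (K/r)^r\ge2^{rm/2}.
\]

Let $h$ be the number of nodes labeled by variables in $Y_j$. There are more than two subfunctions, so $h\ge1$. Lemma~\ref{lem:count}(i) gives $3h\log(h+2)\ge rm/2$. Whether $h\le rm$ or $h>rm$, it follows that $h\ge rm/(6\log(rm+2))$. For width $W$, Lemma~\ref{lem:count}(ii) gives $4h\log(W+2)\ge rm/2$. The sets $Y_1,\ldots,Y_r$ are disjoint, and we add the bounds over $j$.
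\end{proof}

\begin{theorem}\label{thm:width}
Let $r\ge2$ and $s\ge150\,r\log r$. There is an explicit zero-suppressed branching program of width 3 and size at most $s$, with at most $r$ skippable variables, such that
\begin{enumerate}
\item[(i)] every equivalent deterministic branching program has size $\Omega(rs/\log s)$, and
\item[(ii)] every equivalent deterministic branching program of width $W$ has size $\Omega(rs/\log(W+2))$.
\end{enumerate}
Consequently, for constants $W>w\ge3$ and this range of $r$ and $s$, converting zero-suppressed programs of width $w$ to deterministic programs of width $W$ takes size $\Theta(rs)$ in the worst case.
\end{theorem}

\begin{proof}
Take $m=\lfloor s/(7r)\rfloor$. Then $m\ge20\log r$, $m\ge s/(14r)$ and $rm+2\le s$. Lemmas~\ref{lem:cover} and~\ref{lem:coverlb} give (i) and (ii). The matching upper bound is Lemma~\ref{lem:sim}(ii).
\end{proof}

\begin{corollary}
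For infinitely many $n$, an explicit function of $n$ variables has a zero-suppressed branching program of width 3 and size $O(n)$, and requires deterministic branching programs of size $\Omega(n^2/\log^2n)$.
\end{corollary}

\begin{proof}
Apply Lemmas~\ref{lem:cover} and~\ref{lem:coverlb} with $m=\lceil20\log r\rceil$. Then $n=r+2rm=\Theta(r\log r)$, and the lower bound is $\Omega(r^2)$.
\end{proof}

This is the largest order which Ne\v{c}iporuk's count of subfunctions can give for any function; see~\cite{BGMS16}.

\subsection{General programs}

In Theorem~\ref{thm:width} the number of variables is proportional to $s$. That theorem leaves open whether the factor $n$ can be avoided when $s$ is much larger than $n$. To exclude this, we build the truth table of a hard function into the program. The addressing resembles the indirect storage access function (see~\cite{BGMS16}), and the use of a hard function as a subfunction is in the spirit of Andreev~\cite{And87}. We need the following form of Shannon's counting argument.

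\begin{lemma}\label{lem:shannon}
For $d\ge5$, there is a function $T:\{0,1\}^d\to\{0,1\}$ for which every deterministic branching program has at least $2^d/(4d)$ inner nodes.
\end{lemma}

\begin{proof}
Let $h=\lfloor2^d/(4d)\rfloor$. A program with at most $h$ inner nodes may be taken to have two sinks and, after adding unreachable nodes, exactly $h$ inner nodes. The number of such programs is at most
$(h+2)(d(h+2)^2)^h\le2^{d+3dh}<2^{2^d}$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $n$ be sufficiently large and $n\le s\le2^{\sqrt n}$. There is a zero-suppressed branching program of $n$ variables and size at most $s$ such that every equivalent deterministic branching program has size $\Omega(ns/\log^2s)$. If $s\ge n^2$, the zero-suppressed program can be chosen read-twice.
\end{theorem}

\begin{proof}
Put $d=\lfloor\log s\rfloor-3$, so that $s/16<2^d\le s/8$. Let $r=2^\rho$ be the largest power of two not exceeding $n/(16d)$. Since $d\le\sqrt n$ and $r\le s/16$, we have $1\le\rho<d$. Take $T$ from Lemma~\ref{lem:shannon}, and write its argument as $(a,u)$ with $a\in\{0,1\}^\rho$ and $u\in\{0,1\}^{d-\rho}$.

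We use a vector $z$ of $\rho$ variables, a block $y^j$ of $d$ variables for each $j\in\{0,1\}^\rho$, and a variable $x_a$ for each $a\in\{0,1\}^\rho$. Their number is $\rho+rd+r\le3rd\le n$. We add unused variables to make it exactly $n$.

The program is a series of stages followed by a 1-sink. A \emph{stage} is specified by a nonempty set $I\subseteq[d]$ and a set $S(u)\subseteq\{0,1\}^\rho$ for each $u\in\{0,1\}^I$. It first reads $z$ by a complete decision tree. At the leaf for $z=j$, it reads the coordinates of $y^j$ in $I$ by a complete decision tree. If the result is $u$, it enters a chain for $\{x_a:a\in S(u)\}$, which leads out of the stage. This chain is shared by all $j$. The number of nodes of the stage is at most
\[
(r-1)+r(2^{|I|}-1)+r2^{|I|}<2r\cdot2^{|I|}.
\]

Choose a partition of $[\rho]$. For each part $I$, take the stage with $S(u)=\{a:a|_I\ne u\}$. Finally, take the stage with $I=\{\rho+1,\ldots,d\}$ and $S(u)=\{a:T(a,u)=1\}$. The final stage has at most $2^{d+1}\le s/4$ nodes.

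If $s<n^2$, we use the partition into singletons, and the earlier stages have at most $4r\rho\le n/4\le s/4$ nodes. If $s\ge n^2$, we use the partition with one part, whose stage has at most $2r^2\le s/4$ nodes. In either case the total size is at most $s$. In the second case there are two stages, each read-once, so the program is read-twice.

Now fix $j$. Set $z=j$, set all $x_a$ to 1, and set all remaining variables outside $y^j$ to 0. Suppose that $y^j=(a,u)$. The computation path contains all variables of $z$ and of $y^j$. Before the final stage, it meets exactly those $x_{a'}$ with $a'\ne a$. In the final stage, it meets $x_a$ if and only if $T(a,u)=1$. Thus this subfunction on $y^j$ is $T$.

By Lemma~\ref{lem:count}(i), an equivalent deterministic program has at least $2^d/(4d)$ nodes labeled by variables of $y^j$. This holds for all $r$ blocks, so its size is at least
\[
r\cdot\frac{2^d}{4d}\ge\frac{n}{32d}\cdot\frac{s}{64d}\ge\frac{ns}{2048\log^2s}.\qedhere
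\]
\end{proof}

Lemma~\ref{lem:sim} and Theorem~\ref{thm:general} together determine the exponent of the simulation.

\begin{corollary}
Let $c\ge1$ be a constant. Every problem with zero-suppressed branching programs of size $O(n^c)$ has deterministic branching programs of size $O(n^{c+1})$. Some such problem requires deterministic size $\Omega(n^{c+1}/\log^2n)$.
\end{corollary}

\subsection{Read-once and read-$k$ programs}\label{subsec:read}

We first show that ``read-twice'' in Theorem~\ref{thm:general} cannot be replaced by ``read-once''. The proof is the usual comparison of two numbers modulo small primes. The program which it produces need not be read-once.

\begin{theorem}\label{thm:once}
A read-once zero-suppressed branching program of $n\ge2$ variables and size $s$ has an equivalent deterministic branching program of size $O((n+s)\log^2n)$.
\end{theorem}

\begin{proof}
Let $G$ be the program. Let $\Delta$ be the number of ones in the input minus the number of 1-edges on the computation path. Since $G$ is read-once, $\Delta$ counts the variables of value 1 which the path does not contain. Thus $0\le\Delta\le n$, and $G$ accepts if and only if it reaches a 1-sink and $\Delta=0$.

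For a prime $p$ we build a module of at most $(n+s)p$ nodes. It counts the ones of the input modulo $p$. It then runs $G$, using $p$ copies of each node, and decreases the counter at each 1-edge. It continues if $G$ reaches a 1-sink with counter 0, and rejects otherwise.

Take the shortest initial sequence of primes whose product exceeds $n$, and connect their modules in series before a 1-sink. The number $\Delta$ is divisible by all these primes only if it is 0, so the program is equivalent to $G$. There are $O(\log n)$ primes in the sequence, and each is $O(\log n)$ by Chebyshev's estimate.
\end{proof}

Morizumi~\cite{Mor16} proved that the two read-once models simulate each other in polynomial size. One direction extends to read-$k$ programs by the same padding idea.

\begin{lemma}\label{lem:pad}
For $k\ge1$, a read-$k$ deterministic branching program of $n$ variables and size $s$ has an equivalent read-$k$ zero-suppressed branching program of size at most $s+2kns$.
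\end{lemma}

\begin{proof}
Delete unreachable nodes. If the start node is a sink, put a chain for all variables before it. Otherwise, for an inner node $v$, let $c_i(v)$ be the largest number of nodes labeled by $x_i$ which precede $v$ on a path from the start. For a sink $v$, let $c_i(v)=k$.

On each edge $(u,v)$ insert a chain which has $c_i(v)-c_i(u)-e_i$ nodes labeled by $x_i$ for each $i$, where $e_i=1$ if $u$ is labeled by $x_i$ and $e_i=0$ otherwise. These numbers lie between 0 and $k$. Now every path from the start to a sink has exactly $k$ nodes for each variable, so zero-suppression does not change the output.
\end{proof}

The other direction fails. For $p\ge2$, take a variable $y_i$ for each vertex and a variable $x_{ij}$ for each edge of the complete graph on $[p]$, and define
\[
C_p=\bigwedge_{\{i,j\}}(\neg x_{ij}\vee y_i\vee y_j).
\]
This function has $n=p(p+1)/2$ variables, and says that $y$ is a vertex cover of the graph $x$. Up to the signs of the edge variables, it is a CNF of the kind studied by Razgon~\cite{Raz15}.

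\begin{lemma}\label{lem:vcub}
$C_p$ has a read-twice zero-suppressed branching program of size $p^2+1$.
\end{lemma}

\begin{proof}
Test $y_1,\ldots,y_p$ in order and end at a 1-sink. On the 1-edge of the test of $y_i$, insert a chain for the $p-1$ variables of the edges at $i$. Every variable labels at most two nodes. The computation path contains all $y_i$, and it contains $x_{ij}$ if and only if $y_i\vee y_j=1$.
\end{proof}

The next lemma is close to the lower bound of Lachish and Razgon~\cite{LR16}, and its method is not new. We prove it in order to have it for this function and this range of $k$. We use the traces of Borodin, Razborov and Smolensky~\cite{BRS93} and a random coloring as in~\cite{BJS01}.

\begin{lemma}\label{lem:vclb}
For $k\ge1$ and $p\ge2k$, every read-$k$ deterministic branching program for $C_p$ has size $\exp(\Omega(p/(k^2 64^k)))$.
\end{lemma}

\begin{proof}
Let $S\ge2$ be the size of such a program. Put $b=\lfloor p/(2k)\rfloor\ge p/(4k)$ and $\delta=4^{-k}/2$. For nodes $u,w$, let $X(u,w)$ be the set of all $i$ such that some path from $u$ to $w$, ends included, contains $y_i$.

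We cut each accepting computation path as follows. Let $u_1$ be the start node. Given $u_\ell$, let $w_\ell$ be the last node of the path, at or after $u_\ell$, with $|X(u_\ell,w_\ell)|\le b$. If $w_\ell$ is not the sink, let $u_{\ell+1}$ be the next node. The resulting sequence $(u_1,w_1,\ldots,u_q,w_q)$ is the \emph{trace} of the input.

For $\ell<q$, at least $b$ of the variables $y_i$ occur on paths from $u_\ell$ to $u_{\ell+1}$ at nodes other than $u_{\ell+1}$. Such paths can be concatenated, so each variable occurs in this way for at most $k$ values of $\ell$. Hence $(q-1)b\le kp$, which gives $q\le5k^2$. There are therefore at most $S^{11k^2}$ traces. By the same concatenation, each $i$ belongs to at most $k$ of the sets $X_\ell=X(u_\ell,w_\ell)$.

Fix a trace. To the list $X_1,\ldots,X_q$ add the singleton $\{i\}$ for each $i$ which is in none of the sets. Color the members of the list red or blue, independently and uniformly. Let $A$ be the set of vertices which lie only in red sets, and $B$ the set of those which lie only in blue sets. These sets are disjoint. Each vertex shares a set with at most $kb\le p/2$ vertices, itself included. Thus at least $p^2/2$ ordered pairs share no set, and each of them belongs to $A\times B$ with probability at least $4^{-k}$. We can therefore fix a coloring with $|A||B|\ge\delta p^2$. In particular, $|A|,|B|\ge\delta p$.

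Suppose that accepted inputs $(x,y)$ and $(x,y')$ have this trace, and that $y$ and $y'$ agree outside $A\cup B$. Let $y''$ agree with $y'$ on $B$ and with $y$ elsewhere. It agrees with $y$ on every red $X_\ell$ and with $y'$ on every blue $X_\ell$. From each $u_\ell$, the computation on $(x,y'')$ thus follows one of the two accepting computations to $u_{\ell+1}$, or to the sink when $\ell=q$. Hence $(x,y'')$ is accepted.

We now choose a random accepted input. Draw $L=\lceil\delta p/4\rceil$ edges independently and uniformly, and keep each edge which is disjoint from all edges kept before it. Let $x$ describe the resulting matching. For each of its edges, choose one end independently and uniformly and set its $y$-variable to 1. Set all other $y$-variables to 0. This distribution does not depend on the trace.

Let $t$ be the number of matching edges between $A$ and $B$. Condition on the matching and on the choices for its other edges. At most one of the $2^t$ remaining outcomes has the fixed trace. Indeed, two such outcomes differ on a matching edge $\{i,j\}$ with $i\in A$ and $j\in B$, and we can name them $y,y'$ so that $y_i=y'_j=0$. Then $y''$ does not cover this edge, although $(x,y'')$ is accepted. Thus the trace has probability at most $\mathbb E[2^{-t}]$.

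Before each draw, at most $2(L-1)<\delta p/2$ vertices are matched. Whatever the earlier draws were, the draw therefore increases $t$ with probability at least $(\delta p/2)^2/\binom p2\ge\delta^2/2$. It follows that
\[
\mathbb E[2^{-t}]\le(1-\delta^2/4)^L\le\exp(-\delta^3p/16).
\]
The probabilities of all traces sum to 1, so $S^{11k^2}\ge\exp(\delta^3p/16)$. Since $\delta^3=64^{-k}/8$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:readk}
For infinitely many $n$, an explicit function of $n$ variables has a read-twice zero-suppressed branching program of size $O(n)$, and requires read-$k$ deterministic branching programs of size $\exp(n^{\Omega(1)})$ for all $k\le(\log n)/13$. For each constant $k\ge2$, polynomial-size read-$k$ zero-suppressed branching programs solve strictly more problems than polynomial-size read-$k$ deterministic branching programs.
\end{theorem}

\begin{proof}
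Take $C_p$ and apply Lemmas~\ref{lem:vcub} and~\ref{lem:vclb}. Since $p\ge\sqrt n$ and $64^k\le n^{6/13}$, the lower bound is $\exp(\Omega(n^{1/26}/\log^2n))$. Lemma~\ref{lem:pad} gives the containment of the classes. The problem which is $C_p$ on length $p(p+1)/2$, and constantly 0 on other lengths, shows that the containment is strict.
\end{proof}

\section{Conclusions and Open Problems}

Of the four possibilities listed in~\cite{Mor16} for polynomial-size zero-suppressed branching programs, the first holds: the class is {\sf L/poly}. Zero-suppression can still save a factor of nearly $n$ in size, and it can save an exponential amount when the number of tests per variable is bounded by a constant $k\ge2$.

Our bounds match up to a constant factor in the constant-width setting of Theorem~\ref{thm:width}. For unrestricted deterministic programs, logarithmic gaps remain. We leave the following questions.
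\begin{itemize}
\item For polynomial $s\ge n$, the worst-case size of the conversion lies between $\Omega(ns/\log^2n)$ and $O(ns)$. What is its exact order?
\item Theorem~\ref{thm:width} uses width 3. Does the same lower bound hold for zero-suppressed programs of width 2?
\item The construction in Lemma~\ref{lem:sim}(i) turns a read-twice program into a read-$O(n)$ program. By Theorem~\ref{thm:readk}, any polynomial-size conversion needs read-$k$ programs with $k=\Omega(\log n)$ in the worst case. What is the smallest $k$ which suffices?
\end{itemize}

\end{document}
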